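# The Price of Adversarial Corruption in Tabular Reinforcement Learning: Actions Are Free and States Cost $\sqrt S$

Claude

*Autonomous unpublished manuscript*

## Abstract

The BARBAT framework of Hu and Chen shows that, in several bandit problems, a corruption level $C$ costs an amount of regret that does not grow with the number of arms. We determine how far this extends to episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, when both rewards and transitions are corrupted. Up to factors polynomial in $H$ and logarithms, the best published regret bound is $\sqrt{SAT}+S^2A+SAC$. We give an algorithm with regret $\sqrt{SAT}+S^2A+\sqrt S\,C$, so the number of actions disappears from the corruption term. The algorithm does not know $C$, uses a static grid of $\widetilde O(H)$ batches, and has a gap-dependent bound that allows several optimal policies. It is not computationally efficient. We also prove that the exponent $1/2$ is optimal. No algorithm has regret $\mathrm{poly}(S,A,H)\,T^{1-\alpha}+\mathrm{poly}(A,H,\log T)\,S^{1/2-\alpha}C$ for any $\alpha>0$, even with two actions, a known budget and an oblivious adversary.

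## 1 Introduction

In corrupted stochastic bandits [1], an adversary alters the rewards without seeing which arm is about to be drawn. The basic question is how much regret one unit of corruption causes. For BARBAR [2], this price is proportional to the number of arms. Follow-the-Regularized-Leader reduces it to a constant [3]. Hu and Chen [4] obtained a constant price with the epoch-based BARBAT framework. They also removed the number of arms from the price in multi-agent bandits, graph bandits and semi-bandits.

These results suggest that, against such an adversary, the size of a problem need not multiply $C$. Reinforcement learning with corrupted transitions [5] is a natural test of this principle. Adversarial algorithms cannot settle it, because learning under fully adversarial transitions is computationally and statistically hard [6, 7]. The best published price is of order $SA$ [8]. To our knowledge, no published lower bound for this adversary grows with $S$ or $A$.

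In this paper, we show that the principle holds for actions and fails for states. The optimal price is $S^{1/2\pm o(1)}$, up to factors polynomial in $H$ and logarithms. Table 1 compares the bounds. Our contributions are as follows.

- **An algorithm with price $\sqrt S$.** The RELAY algorithm reduces the corruption term from $SAC$ to $\sqrt S\,C$ and keeps the minimax rate $\sqrt{SAT}$ (Theorem 1).
- **A lower bound with the same exponent.** Every algorithm with polynomial sample complexity pays $S^{1/2-o(1)}$ per corrupted episode (Theorem 2).
- **Parallel implementation.** RELAY has static batches and needs neither $C$ nor a unique optimal policy. It extends directly to cooperating agents (Corollary 1).

| Result | Regret | Unknown $C$ | Polynomial time |
|---|---|---|---|
| Lykouris et al. [5] | $\mathrm{poly}(S,A)\,((1+C)\sqrt T+C^2)$ | ✓ | ✓ |
| Chen et al. [9] | $S^2A^{3/2}\sqrt T+S^2A^2C+C^2$ | ✓ | ✗ |
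| Wu et al. [10] | $\sqrt{SAT}+S^2A+SAC$ | ✗ | ✓ |
| Wei et al. [8] | $\sqrt{SAT}+S^2A+SAC$ | ✓ | ✓ |
| **Theorem 1** | $\sqrt{SAT}+S^2A+\sqrt S\,C$ | ✓ | ✗ |
| **Lower bound (Theorem 2)** | $S^{1/2-\eta}\,C$ for every $\eta>0$ | – | – |

*Table 1: Regret in corrupted tabular MDPs, omitting logarithms and factors polynomial in $H$.*

**Related work.** The closest result is that of Wei, Dann and Zimmert [8], who apply model selection to a robust optimistic algorithm. Their factor $SA$ is necessary against a stronger adversary that sees the current action [10]. Jin et al. [11] combine corrupted transitions with adversarial losses, again at a price polynomial in $S$ and $A$. In $d$-dimensional linear bandits, the optimal price is $\sqrt d$ [12, 13]. A tabular MDP has dimension $SA$, so this analogy predicts $\sqrt{SA}$. Theorem 1 shows that the prediction is too large.

We reuse several ideas. Static epochs, with all spare samples given to the empirically best choice, come from [4], and the discounted recursion for gap estimates comes from [2, 4]. Grouping policies by estimated gap is due to [9]. Layerwise exploration with truncated occupancies appears in [14, 15], and the use of $V^*$ as a reference function comes from [16]. Our lower bound builds on the mixture argument for Huber contamination [17]. It also uses the fact, underlying [6, 18], that a mixture of MDPs can behave like a process with hidden memory. The new ingredients are the verified greedy covers with hand-overs in Section 3 and the amplification across stages in Section 4.

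## 2 Preliminaries

We consider an MDP with disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $S$, and action set $[A]$. Playing $a$ in $s\in\mathcal S_h$ produces an outcome $y=(r,s')\in\{0,1\}\times\mathcal S_{h+1}$ with unknown probability $P(y\mid s,a)$. Rewards in $[0,1]$ reduce to this case by randomized rounding, which preserves values and does not increase the corruption level defined below.

Let $\Pi$ be the set of deterministic Markov policies. Under $P$, let $V^\pi$ and $V^*$ be the value functions, and let $q^\pi(s)$ be the probability that $\pi$ visits $s$. The gap of $\pi$ is $\Delta_\pi=V^*(s_1)-V^\pi(s_1)$, and $\Delta$ is the smallest positive gap in $\Pi$.

**Corruption.** In episode $t$, the agent chooses a strategy $\psi_t$, which may be randomized and history dependent. The adversary knows the past and $\psi_t$, but not the random bits of the current episode. It chooses a kernel $P_t$, and the episode is played under $P_t$. This is the adversary of [5, 8, 9]. We define

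$$c_t=\max_{\pi\in\Pi}\mathrm{TV}(\mathbb P_t^\pi,\mathbb P^\pi),\qquad C=\sum_{t=1}^Tc_t,$$

where $\mathbb P_t^\pi$ and $\mathbb P^\pi$ are the trajectory laws under $P_t$ and $P$. The quantity $c_t$ is at most $\mathbb I\{P_t\ne P\}$. By coupling, it is also at most $\sum_h\max_{s\in\mathcal S_h,a}\mathrm{TV}(P_t(\cdot\mid s,a),P(\cdot\mid s,a))$. Our upper bound therefore holds for both of these usual measures.

As in [4], regret is measured in the uncorrupted environment:

$$R(T)=\sum_{t=1}^T\big(V^*(s_1)-V^{\psi_t}(s_1)\big).$$

**Greedy partitions.** Given finite sets $F^\pi$ indexed by policies, repeatedly choose a policy whose set has the most uncovered elements. These elements form a *block*, and the policy is its *owner*. Continue until $\bigcup_\pi F^\pi$ is covered. We call the result the greedy partition of the family.

## 3 Reinforcement Learning Robust to Adversarial Corruptions

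**Main idea.** We evaluate a set of policies one layer at a time. States with similar estimated visitation probabilities are partitioned greedily into blocks, and each block is explored by its owner. Every policy meets only $O(\sqrt S)$ blocks, and each block contributes a bias of the order of the corruption rate.

Two difficulties remain. First, corruption in earlier layers may make an owner appear to reach states that it does not reach. We therefore count arrivals and cover the missed states again. Logarithmically many repetitions suffice.

Second, we must try many actions in each state without paying for them in bias or regret. We draw the action only after arriving at the state, so that all actions share one roll-in. Control is then handed to another policy of the set, which plays that action and has a similar estimated probability of visiting the state. The cost of the hand-over can be charged to the gap of that policy.

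**Algorithm.** Let $L=\lceil\log_2(8SAHT)\rceil$, $\iota=5L$ and $\gamma=1/(200H)$. For a sufficiently large absolute integer constant $\lambda$ and $j\ge0$, set

$$\delta_j=H2^{-j},\qquad n_j=\lambda H^4AL^6\Big(\frac1{\delta_j^2}+\frac S{\delta_j}\Big),\qquad W_j=2LSn_j,\qquad N_j=HLW_j.$$

Then $2N_j\le N_{j+1}\le4N_j$. Epoch $m$ consists of $HL$ batches of $W_m$ episodes, so its length is $N_m$.

---

**Algorithm 1: RELAY**

Set $\widehat\Delta^0_\pi=0$ for all $\pi\in\Pi$. For epochs $m=1,2,\dots$:

1. Put each $\pi$ in level $\Pi_j^m$, where $j$ is the largest index in $\{0,\dots,m\}$ with $\widehat\Delta_\pi^{m-1}\le\delta_j$. Choose $\pi_m$ with $\widehat\Delta^{m-1}_{\pi_m}=0$.
2. Start EVALUATE$(\Pi_j^m,n_j,W_m)$ for every nonempty level. The calls share the batches of the epoch.
3. In each episode, independently draw one of the experiments requested for the current batch, using the requested probabilities. With the remaining probability, play $\pi_m$.
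4. At the end of the epoch, set $\widehat\Delta_\pi^m=\max_{\pi'}\widehat V^{\pi'}-\widehat V^\pi$.

---

**Algorithm 2: EVALUATE$(\Pi',n,W)$**

The *scales* are the numbers $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge\theta_0:=10^3A\iota/(\gamma^2n)$. Set $x^\pi(s_1)=1$ for $\pi\in\Pi'$. For $h=1,\dots,H$, perform the following steps, with Steps 1 and 2 run for all scales in parallel.

1. Let $F_\theta^\pi=\{s\in\mathcal S_h:\theta\le x^\pi(s)<2\theta\}$ and $U_\theta=\bigcup_{\pi\in\Pi'} F_\theta^\pi$. Greedily partition the sets $\{(s,\pi(s)):s\in F_\theta^\pi\}$ into *action blocks*. Let $k_{sa}$ and $\pi_{sa}$ be the size and owner of the block containing $(s,a)$, with $k_{sa}=0$ if there is none.
2. Repeat for $L$ batches:
   - Greedily partition the sets $F_\theta^\pi\cap U_\theta$ into *state blocks*.
   - For each state block $B$ with owner $\sigma$, request the following experiment with probability $n|B|/W$. Follow $\sigma$ to layer $h$. If the current state $s$ lies in $B$, record an arrival and select each action $a$ with probability $\min\{|B|,k_{sa}\}/(A|B|)$, selecting at most one. If $a$ is selected, follow $\pi_{sa}$ from $s$ onward and record the outcome at $(s,a)$. In all other cases, follow $\sigma$ to the end.
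   - After the batch, *certify* each $s\in B$ that has at least $n|B|\theta/12$ recorded arrivals, and remove it from $U_\theta$. Let $\widehat P_\theta(\cdot\mid s,a)$ be the empirical law of the outcomes recorded by this experiment in this batch, or an arbitrary law if there are none.
3. If $s\in F_\theta^\pi$ was certified at scale $\theta$, set $\bar x^\pi(s)=x^\pi(s)$ and $\widehat P^\pi(\cdot\mid s)=\widehat P_\theta(\cdot\mid s,\pi(s))$. For all other $s\in\mathcal S_h$, set $\bar x^\pi(s)=0$. For $s'\in\mathcal S_{h+1}$, set $x^\pi(s')=\sum_{s\in\mathcal S_h}\bar x^\pi(s)\widehat P^\pi(s'\mid s)$.

Return $\widehat V^\pi=\sum_{h\le H}\sum_{s\in\mathcal S_h}\bar x^\pi(s)\widehat P^\pi(r=1\mid s)$ for each $\pi\in\Pi'$.

---

If $T<N_1$, the agent plays arbitrarily. Otherwise each call has at most $L$ scales, so the requested probabilities sum to at most $\sum_{j\le m}LSn_j/W_m\le1$. The vector $x^\pi$ has mass at most one on each layer, so $\widehat V^\pi\in[0,H]$.

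**An example showing where $\sqrt S$ comes from.** Suppose each policy spreads uniformly over $k$ states of a layer, and an $\epsilon$ fraction of the episodes is corrupted. Exploring each state with its own roll-in gives a total bias of order $k\epsilon$. If $S/k$ policies tile the layer, exploring with them gives a bias of order $(S/k)\epsilon$. The better option costs at most $\sqrt S\epsilon$. If the roll-in also fixed the action, we would have to tile state–action pairs, and the same calculation would give $\sqrt{SA}\,\epsilon$.

**Regret bound.** The following theorem is proved in Appendix A.1.

**Theorem 1.** *Against any adaptive adversary, with probability at least $1-1/T$, RELAY satisfies*

$$R(T)=O\Big(H^3L^4\sqrt S\,C+\min\Big\{L^5\sqrt{H^5SAT},\ \frac{H^5L^9SA}{\Delta}\Big\}+H^5L^{10}S^2A\Big).$$

*It uses a static grid of at most $HL^2$ batches.*

**Remark 1.** The rate $\sqrt{SAT}$ is necessary even without corruption [19]. The gap-dependent bound allows any number of optimal policies, whereas that of [8] uses the gap between the best and second-best policies. We have not optimized the powers of $H$ and $L$. The algorithm enumerates $\Pi$, so it takes exponential time.

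## 4 Lower Bound and Extensions

### 4.1 The exponent $1/2$ is optimal

The hard instance has $D$ stages, and an optimal agent follows a long secret sequence of actions. Each stage ends at a random step, and the state records only that step and its action. An uninformed agent occasionally reaches a rewarding state by luck, which would reveal part of the secret.

The true MDP makes lucky trajectories less likely than a fixed reference MDP does. The adversary supplies the missing trajectories and uses them to mask the reward. The relative deficit can grow by a factor $\rho$ per stage, while the state space grows by about $\rho^2$. Corrupting a $\rho^{-D}$ fraction of the episodes therefore hides the secret among about $\rho^{2D}$ states. The proof is in Appendix A.2.

**Theorem 2.** *For every $\eta>0$ there is a constant $p$ such that the following holds for infinitely many $S$. There are $H\le(\log_2S)^p$, a number of episodes $T\in[S^{1/\eta},S^{\log_2S}]$ and a budget $\bar C$ such that every algorithm, even one that knows $\bar C$, satisfies*

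$$\mathbb E[R(T)]\ge\max\big\{S^{1/2-\eta}\,\bar C,\ S^{-\eta}\,T\big\}$$

*on some MDP with two actions, against an oblivious adversary that corrupts at most $\bar C$ episodes. Consequently, for no $\alpha>0$ can an algorithm guarantee*

$$\mathbb E[R(T)]\le\mathrm{poly}(S,A,H)\,T^{1-\alpha}+\mathrm{poly}(A,H,\log T)\,S^{1/2-\alpha}\,\bar C.\tag{1}$$

**Remark 2.** With a longer horizon $H=S^{o(1)}$, the construction gives regret at least $\sqrt S\,\bar C/H$, again with $T$ superpolynomial in $S$. The upper and lower bounds on the price then differ only by a polynomial in $H$.

### 4.2 Cooperative agents

Suppose $M$ agents each play $T$ episodes, and let $C$ be the total corruption over all agents.

**Corollary 1.** *With $\widetilde O(H)$ rounds of communication, every agent can achieve, with probability at least $1-1/T$, regret*

$$\widetilde O\Big(\frac{H^3\sqrt S\,C+H^5S^2A}{M}+\min\Big\{\sqrt{\frac{H^5SAT}{M}},\ \frac{H^5SA}{M\Delta}\Big\}+H^2\Big).$$

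*Proof.* Run RELAY with horizon $MT$. In a batch of length $W$, each agent plays $\lceil W/M\rceil$ episodes with independent random bits. The agents then share their data and discard the surplus episodes. All episodes in a batch use the same strategy, so each agent incurs at most a $1/M$ share of the batch's regret, plus $H$. The proof of Theorem 1 bounds the total regret of all started batches, each played to completion. ∎

## 5 Conclusion

Against an adversary that does not see the agent's current random choices, the price of corruption in tabular reinforcement learning grows as the square root of the number of states. It depends on the number of actions only through logarithms. This price is compatible with the minimax rate $\sqrt{SAT}$ and with few static batches. It remains open whether a polynomial-time algorithm can attain it, and what the exact dependence on $H$ is.

## A Proof Details

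### A.1 Proof of Theorem 1

#### A.1.1 Notations

In the lemmas, $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $\lambda$. If $T<N_1$, then $R(T)\le HN_1=O(\lambda H^5L^8S^2A)$, so assume $T\ge N_1$. Every started epoch then has $N_m\le4T$. Hence there are at most $L$ epochs, $L$ levels per epoch and $L$ scales per call. We complete the last epoch with uncorrupted episodes, which leaves $C$ unchanged and cannot decrease the regret.

Let $C_m$ be the corruption in epoch $m$, and fix a call EVALUATE$(\Pi',n,W)$ in that epoch. For a batch $b$, put $\epsilon_b=W^{-1}\sum_{t\in b}c_t$. Set

$$\epsilon=\sum_b\epsilon_b=\frac{C_m}{W},\qquad\omega=L\sqrt S\,\epsilon+\frac{H^2SAL^4}{n}.$$

Consider a batch $b$ of layer $h$, a scale $\theta$, and a state block $B$ with owner $\sigma$. Let $q_t^\sigma$ be the occupancy of $\sigma$ under $P_t$. For $s\in\mathcal S_h$, define

$$\tilde q(s)=\frac1W\sum_{t\in b}q_t^\sigma(s),\qquad\mu_{sa}(y)=\frac1W\sum_{t\in b}q_t^\sigma(s)P_t(y\mid s,a),\qquad\nu_{sa}=\big\|\mu_{sa}-\tilde q(s)P(\cdot\mid s,a)\big\|_1.$$

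For $s\in B$ and $k_{sa}\ge1$, put $n_{sa}=n\min\{|B|,k_{sa}\}/A$. The choice of $\theta_0$ gives

$$n|B|\theta\ge n_{sa}\theta\ge10^3\iota/\gamma^2.\tag{2}$$

Let $Z(s)$, $Z(s,a)$ and $Z(s,a,y)$ count the recorded arrivals, hand-overs and outcomes. Given the past, the agent's fresh randomness is independent of $P_t$. Therefore the conditional means of these counts, summed over the batch, are $n|B|\tilde q(s)$, $n_{sa}\tilde q(s)$ and $n_{sa}\mu_{sa}(y)$.

Finally, for $y=(r,s')$, let $v_{sa}(y)=(r+V^*(s')-Q^*(s,a))/H$. This function has mean zero under $P(\cdot\mid s,a)$. Its values lie in an interval of length one that contains zero.

#### A.1.2 Lemmas for Proving Theorem 1

**Lemma 1.** *In a greedy partition of $U=\bigcup_\pi F^\pi$, let $k(u)$ be the size of the block containing $u$. Every nonempty $F^\pi$ has the following properties.*

*(a) For each $z\ge0$, at most $z$ of its elements have $k(u)\le z$.*

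*(b) $\sum_{u\in F^\pi}1/k(u)\le1+\ln|F^\pi|$.*

*(c) It meets at most $2\sqrt{|U|}$ blocks.*

*Proof.* Just before the first block of size at most $z$ is chosen, $F^\pi$ has at most $z$ uncovered elements. This proves (a). By (a), the $i$-th smallest value of $k$ on $F^\pi$ is at least $i$, which gives (b). At most $\sqrt{|U|}$ blocks have size greater than $\sqrt{|U|}$, and by (a), $F^\pi$ meets at most $\sqrt{|U|}$ of the others. ∎

The next lemma is the reason why $A$ does not multiply the corruption.

**Lemma 2.** *For every state block and every $\pi\in\Pi$,*

$$\sum_{s\in\mathcal S_h}|\tilde q(s)-q^\sigma(s)|\le2\epsilon_b,\qquad\sum_{s\in\mathcal S_h}\nu_{s\pi(s)}\le4\epsilon_b.$$

*Proof.* The policy that follows $\sigma$ before layer $h$ and $\pi$ from then on belongs to $\Pi$. Comparing its laws of the state and outcome at layer $h$ gives

$$\sum_{s\in\mathcal S_h}\big\|q_t^\sigma(s)P_t(\cdot\mid s,\pi(s))-q^\sigma(s)P(\cdot\mid s,\pi(s))\big\|_1\le2c_t.$$

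Average over the batch. Marginalizing the outcome gives the first claim, and the triangle inequality then gives the second. ∎

**Lemma 3.** *With probability at least $1-1/T$, the following holds in all calls, batches and scales. Every count $Z$, with summed conditional mean $\bar Z$, satisfies*

$$|Z-\bar Z|\le\gamma\bar Z/4+4\iota/\gamma.\tag{3}$$

*Moreover, for $s\in B$ and $k_{sa}\ge1$, with $\eta_{sa}=\sqrt{\iota/(n_{sa}\theta)}$,*

$$\Big|\sum_y\big(Z(s,a,y)-n_{sa}\mu_{sa}(y)\big)v_{sa}(y)\Big|\le\eta_{sa}n_{sa}\tilde q(s)+\iota/\eta_{sa}.\tag{4}$$

*Proof.* We use Freedman's inequality in the following form [20]. If $X_t\le1$ are martingale differences and $\eta\in(0,1]$ is fixed, then with probability at least $1-e^{-\iota}$,

$$\sum_tX_t\le\eta\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\iota/\eta.$$

Condition on the history before the batch, and include $P_t$ in $\mathcal F_{t-1}$. For (3), take $\eta=\gamma/4$ and bound the variance of an indicator by its mean. For (4), take $\eta=\eta_{sa}$, which is at most one by (2). The conditional variances then sum to at most $n_{sa}\tilde q(s)$. Counting both signs, there are at most $40TL^2S^2A$ inequalities, and $40TL^2S^2Ae^{-5L}\le1/T$. ∎

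From now on we work on this event. By (2), (3) and the certification rule,

$$\tilde q(s)\ge\theta/13\ \text{ if }s\in B\text{ is certified},\qquad\tilde q(s)\le\theta/6\ \text{ otherwise}.\tag{5}$$

Write $P^\pi(\cdot\mid s)=P(\cdot\mid s,\pi(s))$. For states with $\bar x^\pi(s)>0$, define

$$e^\pi(s)=\sum_y\big(|\widehat P^\pi(y\mid s)-P^\pi(y\mid s)|-\gamma P^\pi(y\mid s)\big)_+,$$

$$d^\pi(s)=\Big|\sum_{y=(r,s')}\big(\widehat P^\pi(y\mid s)-P^\pi(y\mid s)\big)\big(r+V^*(s')\big)\Big|.$$

Let $E=\max_{\pi\in\Pi'}\sum_s\bar x^\pi(s)e^\pi(s)$. Unrestricted sums over $s$ range over layers $1,\dots,H$.

**Lemma 4.** *We have $E\lesssim\omega$. For every $\pi\in\Pi'$, $\sum_s\bar x^\pi(s)d^\pi(s)\lesssim H\omega+H^2\sqrt{AL^4/n}$.*

*Proof.* Fix $\pi$ and a state with $\bar x^\pi(s)>0$, and put $a=\pi(s)$. The state has a unique scale $\theta$ for $\pi$, and was certified at that scale in a unique batch. All notation below refers to that batch. By (5), $x^\pi(s)\le26\tilde q(s)$. By (2), (3) and (5),

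$$|Z(s,a)-n_{sa}\tilde q(s)|\le\tfrac\gamma2n_{sa}\tilde q(s).\tag{6}$$

Let $\widetilde P=\mu_{sa}/\tilde q(s)$. Combining (3) and (6) gives

$$|\widehat P^\pi(y\mid s)-\widetilde P(y)|\le\gamma\widetilde P(y)+\frac{8\iota}{\gamma n_{sa}\tilde q(s)}.$$

There are at most $2S$ outcomes, and $\|\widetilde P-P^\pi(\cdot\mid s)\|_1=\nu_{sa}/\tilde q(s)$. Hence

$$x^\pi(s)e^\pi(s)\le x^\pi(s)\Big(\frac{2\nu_{sa}}{\tilde q(s)}+\frac{16S\iota}{\gamma n_{sa}\tilde q(s)}\Big)\lesssim\nu_{sa}+\frac{HSL}{n_{sa}}.\tag{7}$$

Next, $d^\pi(s)=H|\sum_yZ(s,a,y)v_{sa}(y)|/Z(s,a)$ and $|\sum_y\mu_{sa}(y)v_{sa}(y)|\le\nu_{sa}$. So (4), (5) and (6) give

$$x^\pi(s)d^\pi(s)\le2Hx^\pi(s)\Big(14\eta_{sa}+\frac{\nu_{sa}}{\tilde q(s)}\Big)\lesssim H\sqrt{\frac{x^\pi(s)L}{n_{sa}}}+H\nu_{sa}.\tag{8}$$

We now sum over the states with $\bar x^\pi(s)>0$. For each batch and scale, $F_\theta^\pi$ meets at most $2\sqrt S$ state blocks by Lemma 1(c). Lemma 2 therefore gives

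$$\sum_s\nu_{s\pi(s)}\le\sum_bL\cdot2\sqrt S\cdot4\epsilon_b=8L\sqrt S\,\epsilon.$$

Also, $1/n_{sa}\le(A/n)(1/|B|+1/k_{sa})$. Each layer and scale has $L$ state partitions and one action partition. Since $1+\ln S\le L$, Lemma 1(b) gives

$$\sum_{s\in\mathcal S_h}\frac1{n_{s\pi(s)}}\le\frac An\,L(L+1)L\le\frac{2AL^3}n.$$

Substitute these two bounds into (7) and (8). For (8), apply Cauchy–Schwarz on each layer, where $x^\pi$ has mass at most one. ∎

**Lemma 5.** *For every $\pi\in\Pi'$ and $h\le H$:*

*(a) $\sum_{s\in\mathcal S_h}(x^\pi(s)-2q^\pi(s))_+\le E$.*

*(b) $\sum_{s\in\mathcal S_h}(x^\pi(s)-\bar x^\pi(s))\lesssim L^2\omega$.*

*(c) $\sum_{s\in\mathcal S_h}(q^\pi(s)-2x^\pi(s))_+\lesssim HL^2\omega$.*

*Proof.* (a) Let $o_h=\sum_{s\in\mathcal S_h}(x^\pi(s)-(1+\gamma)^{h-1}q^\pi(s))_+$, so $o_1=0$. On layer $h$, split $\bar x^\pi$ into $\min\{\bar x^\pi,(1+\gamma)^{h-1}q^\pi\}$ and a remainder of mass at most $o_h$. The law $\widehat P^\pi(\cdot\mid s)$ is at most $(1+\gamma)P^\pi(\cdot\mid s)$ plus a measure of mass $e^\pi(s)$. Pushing both parts forward gives

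$$o_{h+1}\le o_h+\sum_{s\in\mathcal S_h}\bar x^\pi(s)e^\pi(s).$$

Thus $o_h\le E$, and (a) follows from $(1+\gamma)^H\le2$.

(b) A state that belongs to no scale has $x^\pi(s)<2\theta_0$. Such states contribute at most $2S\theta_0\lesssim\omega$.

Now fix a scale $\theta$. If a state in a block with owner $\sigma$ is not certified, then $x^\sigma(s)-2\tilde q(s)\ge\theta/2$ by (5). Part (a) and Lemma 2 give $\sum_{s\in\mathcal S_h}(x^\sigma(s)-2\tilde q(s))_+\le E+4\epsilon$. So each block leaves at most $f=2(E+4\epsilon)/\theta$ states uncertified. If $f=0$, all states are certified in the first batch, so assume $f>0$.

Call a block in the $i$-th batch of this layer *large* if it has more than $2if$ states, and let $m_i$ be the number of large blocks. By Lemma 1(a), each set $F_\theta^{\pi'}$ has at most $2if$ states in the other blocks of batch $i$. A large block of batch $i+1$ is contained in one such set. It must therefore contain more than $2f$ states left over from large blocks of batch $i$. There are at most $fm_i$ of those states, so $m_{i+1}\le m_i/2$.

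Since $m_1\le S<2^{L-1}$, the last batch has no large block. By Lemma 1(a), at most $2Lf$ states of $F_\theta^\pi$ remain uncertified. Their mass is at most $4Lf\theta=8L(E+4\epsilon)$. Summing over scales and using Lemma 4 proves (b).

(c) Let $u_h=\sum_{s\in\mathcal S_h}((1-\gamma)^{h-1}q^\pi(s)-x^\pi(s))_+$, so $u_1=0$. The law $\widehat P^\pi(\cdot\mid s)$ is at least $(1-\gamma)P^\pi(\cdot\mid s)$ minus a measure of mass $e^\pi(s)$. Hence

$$u_{h+1}\le u_h+\sum_{s\in\mathcal S_h}\big(x^\pi(s)-\bar x^\pi(s)\big)+\sum_{s\in\mathcal S_h}\bar x^\pi(s)e^\pi(s).$$

Part (b) and Lemma 4 give $u_h\lesssim HL^2\omega$. The claim follows from $(1-\gamma)^H\ge1/2$. ∎

Put $g^\pi=V^*-V^\pi$, which takes values in $[0,H]$. We have $(P^\pi g^\pi)(s)=Q^*(s,\pi(s))-V^\pi(s)\le g^\pi(s)$. By induction on $h$, $\sum_{s\in\mathcal S_h}q^\pi(s)g^\pi(s)\le\Delta_\pi$. Lemma 5(a) then yields

$$\sum_{s\in\mathcal S_h}x^\pi(s)g^\pi(s)\le2\Delta_\pi+HE.\tag{9}$$

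Let $\xi_m=c\,H^2L^3\sqrt S\,C_m/W_m$ for a sufficiently large absolute constant $c\ge1$.

**Lemma 6.** *If $\lambda$ is large enough, then in epoch $m$ every $\pi\in\Pi_j^m$ satisfies*

$$|\widehat V^\pi-V^\pi(s_1)|\le(\Delta_\pi+\delta_j)/32+\xi_m.$$

*Proof.* Telescoping $\sum_{s\in\mathcal S_h}x^\pi(s)V^\pi(s)$ over the layers gives

$$\widehat V^\pi-V^\pi(s_1)=\sum_s\bar x^\pi(s)\big[(\widehat P^\pi-P^\pi)(r+V^\pi)\big](s)-\sum_s\big(x^\pi(s)-\bar x^\pi(s)\big)V^\pi(s).$$

Write $V^\pi=V^*-g^\pi$. The bracket is then at most $d^\pi(s)+\gamma g^\pi(s)+He^\pi(s)$ in absolute value. Lemma 4, Lemma 5(b) and (9) bound the error by

$$2\gamma H\Delta_\pi+O\big(H^2\sqrt{AL^4/n_j}+H^2L^2\omega\big).$$

Here $2\gamma H=1/100$ and $H^2\sqrt{AL^4/n_j}\le\delta_j/\sqrt\lambda$. Finally,

$$H^2L^2\omega=\frac{\xi_m}c+\frac{H^4SAL^6}{n_j}\le\frac{\xi_m}c+\frac{\delta_j}\lambda.\tag{10}$$

Taking $c$ and $\lambda$ large proves the claim. ∎

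**Lemma 7.** *Let $\bar\Delta=\max_{\pi\in\Pi_j^m}\Delta_\pi$. The experiments of level $j$ contribute $O\big(N_j(\bar\Delta+\xi_m)+H^5S^2AL^8\big)$ to the regret of epoch $m$.*

*Proof.* Fix a batch and a scale, and write $n=n_j$. A hand-over at $(s,a)$ lowers the value at $s$ by $V^\sigma(s)-V^{\pi_{sa}}(s)\le g^{\pi_{sa}}(s)$. So the experiment of block $B$ contributes at most

$$n|B|\Delta_\sigma+\sum_{s\in B}\ \sum_{a:k_{sa}\ge1}n_{sa}\,q^\sigma(s)\,g^{\pi_{sa}}(s).$$

The first terms sum to at most $nS\bar\Delta$. Both $x^\sigma(s)$ and $x^{\pi_{sa}}(s)$ lie in $[\theta,2\theta)$, so

$$q^\sigma(s)\le4x^{\pi_{sa}}(s)+\big(q^\sigma(s)-2x^\sigma(s)\big)_+.$$

For the first part, use $n_{sa}\le nk_{sa}/A$ and group the pairs by action block. The pairs of an action block have distinct states and a common owner. By (9), an action block of size $k$ contributes at most $4(nk/A)(2\bar\Delta+HE)$. The sizes sum to at most $SA$, so the total is at most $4nS(2\bar\Delta+HE)$.

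For the second part, use $\sum_an_{sa}\le n|B|$, $g^{\pi_{sa}}\le H$ and Lemma 5(c). The total is $O(nSH^2L^2\omega)$.

Each batch and scale thus contributes $O(nS(\bar\Delta+H^2L^2\omega))$. There are at most $HL^2$ pairs of a batch and a scale, and $N_j=2HL^2Sn$. The equality in (10) finishes the proof. ∎

Define the discounted corruption rate by $\zeta_0=0$ and $\zeta_m=\zeta_{m-1}/8+\xi_m$.

**Lemma 8.** *For all $m\ge0$ and $\pi\in\Pi$, $\ |\widehat\Delta_\pi^m-\Delta_\pi|\le\Delta_\pi/2+\delta_m+2\zeta_m$.*

*Proof.* The case $m=0$ holds because $\delta_0=H$. Assume the claim for $m-1$. For $\pi\in\Pi_j^m$, the maximality of $j$ gives

$$\delta_j\le\delta_m+2\widehat\Delta_\pi^{m-1}\le5\delta_m+3\Delta_\pi+4\zeta_{m-1}.$$

By Lemma 6, every policy satisfies $|\widehat V^\pi-V^\pi(s_1)|\le\Delta_\pi/8+\delta_m/2+\zeta_m$. Since $V^\pi(s_1)=V^*(s_1)-\Delta_\pi$, it follows that $|\max_\pi\widehat V^\pi-V^*(s_1)|\le\delta_m/2+\zeta_m$. Adding the two bounds completes the induction. ∎

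#### A.1.3 Proof for Theorem 1

The constant $\lambda$ is now fixed. Lemma 8 gives $\Delta_\pi\le6\delta_j+4\zeta_{m-1}$ for $\pi\in\Pi_j^m$. If $\Delta_\pi>8\zeta_{m-1}$, this forces $\Delta\le\Delta_\pi\le12\delta_j$. Therefore

$$\Delta_\pi\le12\delta_j\,\mathbb I\{12\delta_j\ge\Delta\}+8\zeta_{m-1}.$$

The policy $\pi_m$ lies in $\Pi_m^m$ and contributes at most $N_m\Delta_{\pi_m}$. By Lemma 7 and $\sum_{j\le m}N_j\le2N_m$, the regret of epoch $m$ is

$$O\Big(\sum_{j\le m}N_j\delta_j\,\mathbb I\{12\delta_j\ge\Delta\}+N_m\zeta_m+H^5S^2AL^9\Big).$$

Since $N_j\delta_j=2\lambda H^5SAL^8(1/\delta_j+S)$, the first sum is

$$O\big(H^5SAL^8\min\{1/\Delta,1/\delta_m\}+H^5S^2AL^9\big).$$

The inequality $N_m\le4T$ gives $H^5SAL^8/\delta_m=O(L^4\sqrt{H^5SAT})$. For the corruption term, $N_m\le4^{m-i}N_i$ gives

$$\sum_mN_m\zeta_m\le\sum_iN_i\xi_i\sum_{m\ge i}2^{-(m-i)}\le2c\,H^3L^4\sqrt S\,C.$$

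Summing over at most $L$ epochs, each with $HL$ batches, proves the theorem. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Notations

The notation of this section is independent of Appendix A.1. Fix integers $D,\ell\ge1$ and $\rho\ge2$. Let $w$ be a power of two with $12D\rho\le w<24D\rho$, and put

$$J=\rho\ell+1,\qquad d_j=\tfrac12\rho^{\,j-D}\quad(0\le j\le D),\qquad\varepsilon=d_0.$$

We first use $w$ actions, and reduce to two actions in Lemma 11.

**The reference MDP $P_0$.** A *node* of depth $j\le D$ is a sequence $z=((i_1,a_1),\dots,(i_j,a_j))\in([J]\times[w])^j$. A node of depth $j-1<D$ has states $(z,1),\dots,(z,J)$, which belong to *stage* $j$. A node of depth $D$ is a single state, called a *leaf*. The episode starts in the first state of the empty node.

Playing $a$ in $(z,i)$ causes an *exit* with probability $1/J$. The agent then moves to the first state of the node obtained by appending $(i,a)$ to $z$. Otherwise it moves to $(z,i+1)$, or to a failure state if $i=J$. Leaves and the failure state pay a Bernoulli$(1/2)$ reward and lead to an absorbing state. There are no other rewards.

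The horizon is $DJ+1$, and there are at most $2(Jw)^D$ states. We obtain a layered MDP by copying the state set into every layer after the first.

**The true MDP $P_b$.** Let $b=(b_{j,i})\in[w]^{D\times J}$ be a secret. A node is *good* if $a_j=b_{j,i_j}$ for each of its entries. A *hit* is a play of $b_{j,i}$ in a state $(z,i)$ of stage $j$ whose node is good. The kernel $P_b$ differs from $P_0$ in two ways:

- A hit in stage $j$ exits with probability $(1-d_j)/J$.
- A good leaf pays reward $1$ surely.

For a trajectory prefix $\tau$, let $P_b(\tau)$ and $P_0(\tau)$ be the products of its outcome probabilities, excluding the agent's action probabilities. The kernel $P_b$ is absolutely continuous with respect to $P_0$. For $P_0(\tau)>0$, define

$$\Lambda(\tau)=(1-\varepsilon)\,P_b(\tau)/P_0(\tau).$$

#### A.2.2 Lemmas for Proving Theorem 2

**Lemma 9.** *If $\tau$ contains at most $\ell$ hits, then $\Lambda(\tau)<1$.*

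*Proof.* Apart from $1-d_0$, the only factors of $\Lambda$ that differ from one are the following.

- A hit in stage $j$ without an exit contributes $1+d_j/(J-1)=1+d_{j-1}/\ell$.
- A hit in stage $j$ with an exit contributes $1-d_j$.
- The reward at a good leaf contributes $2$ or $0$.

A good node in stage $j\ge2$ can be reached only by a hit with an exit in stage $j-1$. So the factor $1-d_{j-1}$ is present whenever $\tau$ reaches a good node in stage $j\ge1$. Group it with the at most $\ell$ factors $1+d_{j-1}/\ell$. Their product is at most $(1-d_{j-1})e^{d_{j-1}}<1$. At a good leaf, group the reward factor with $1-d_D=1/2$. Every group is at most one, and the group for $j=1$ is always present and less than one. ∎

Let $K=(\ell+2)^D$. Attach to every state a *label* in $\mathbb Z_K$, initially $0$. Extend $P_0$ and $P_b$ so that they ignore the current label and draw the next label uniformly and independently. This does not change $\Lambda$.

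**Lemma 10.** *For every $b$, there is a distribution over Markov kernels $Q$ on the labelled states such that every trajectory $\tau$ with at most $\ell$ hits satisfies*

$$(1-\varepsilon)P_b(\tau)+\varepsilon\,\mathbb E_Q[Q(\tau)]=P_0(\tau).\tag{11}$$

*Proof.* We first build a history-dependent kernel without labels. If $\tau$ ends in $s$ and $(\tau,a)$ contains at most $\ell$ hits, set

$$G(y\mid\tau,a)=P_0(y\mid s,a)\,\frac{1-\Lambda(\tau,a,y)}{1-\Lambda(\tau)}.$$

Otherwise set $G(y\mid\tau,a)=P_0(y\mid s,a)$. By Lemma 9, these numbers are well defined and nonnegative. They sum to one because $\sum_yP_0(y\mid s,a)\Lambda(\tau,a,y)=\Lambda(\tau)$. The initial value of $\Lambda$ is $1-\varepsilon$. Along a trajectory with at most $\ell$ hits, the product therefore telescopes to

$$\varepsilon\,G(\tau)=P_0(\tau)(1-\Lambda(\tau))=P_0(\tau)-(1-\varepsilon)P_b(\tau).\tag{12}$$

The kernel $G$ needs little memory. For each stage, store the number of hits without an exit, capped at $\ell+1$. This memory has $K$ possible values and is updated deterministically after each step. Away from good nodes, $G$ equals $P_0$. At a good node, the state determines the hits with an exit. The state and the memory then determine whether the number of hits is at most $\ell$ and, if so, that number and $\Lambda$. Thus $G$ depends on the past only through the state and the memory.

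Identify the memory values with $\mathbb Z_K$, with initial value $0$. Set $k_1=0$ and draw independent uniform keys $k_2,k_3,\dots\in\mathbb Z_K$, one for each later layer. Given the keys, define $Q$ as follows. In layer $h$, at a state with label $u$, interpret $u-k_h$ as the memory and draw the outcome from $G$. Use $P_0$ if this pair of state and memory cannot occur. Set the next label to the updated memory plus $k_{h+1}$. For fixed keys, $Q$ is Markov.

Each labelled trajectory is consistent with exactly one sequence of keys. Hence $\mathbb E_Q[Q(\tau)]$ is the $G$-probability of the unlabelled trajectory, multiplied by $1/K$ for every step. The labelled versions of $P_0$ and $P_b$ carry the same factors, so (12) implies (11). ∎

**Lemma 11.** *Let $S=24D\rho\,(144D\rho^2\ell^2)^D$ and $H=(DJ+1)\log_2w$. Suppose that*

$$16(3\rho)^D\le T\le2^\ell3^{-D}/8.$$

*For every algorithm, there are a two-action MDP with horizon $H$ and at most $S$ states per layer, and an oblivious adversary corrupting at most $\bar C=T\rho^{-D}$ episodes, such that*

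$$\mathbb E[R(T)]\ge\tfrac18\,3^{-D}\,T=\tfrac18(\rho/3)^D\,\bar C.$$

*Proof.* Draw $b$ uniformly and let $P_b$ be the true MDP. In each episode independently, with probability $\varepsilon$, the adversary uses a fresh kernel $Q$ from Lemma 10. It stops corrupting if the number of corrupted episodes would exceed $\bar C=2\varepsilon T$. By Chebyshev's inequality, this happens with probability at most $1/(\varepsilon T)\le3^{-D}/8$.

We compare this experiment with a null experiment, in which $b$ is drawn but all episodes follow $P_0$. In the null experiment, the agent's view is independent of $b$. An episode has at most $DJ$ steps within stages, and they have distinct indices $(j,i)$. So the probability of at least $\ell$ hits in a given episode is at most

$$\binom{DJ}\ell w^{-\ell}\le\Big(\frac{eDJ}{\ell w}\Big)^\ell\le2^{-\ell}.$$

Without the stopping rule, (11) shows that the two joint laws of the secret and the agent's view agree on the event that no episode has more than $\ell$ hits. With the stopping rule, their total variation distance is therefore at most

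$$T2^{-\ell}+3^{-D}/8\le3^{-D}/4.\tag{13}$$

The value of a strategy $\psi$ in $P_b$ is $\frac12+\frac12\mathbb P_b^\psi(\text{good leaf})$. The policy that follows the secret exits each stage with probability at least $1-(1-\frac1{2J})^J\ge1/3$. It thus reaches a good leaf with probability at least $3^{-D}$.

Now fix any strategy $\psi$. A prefix that ends on arrival at a leaf has at most $J-1$ steps without an exit in each stage. Its likelihood ratio $P_b/P_0$ is therefore at most $\exp(\sum_{j=1}^Dd_j)\le e$. A fixed leaf is good with probability $w^{-D}$. Since $w\ge24$,

$$\mathbb E_b\big[\mathbb P_b^\psi(\text{good leaf})\big]\le e\,w^{-D}\le3^{-D}/2.$$

In the null experiment, $\psi_t$ is independent of $b$, so its expected gap in $P_b$ is at least $3^{-D}/4$. Gaps lie in $[0,1/2]$. By (13), the expected gap in the real experiment is at least $3^{-D}/8$. Sum over episodes and choose a secret whose expected regret is at least the average.

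To obtain two actions, replace each step by $\log_2w$ binary steps. All but the last deterministically append the chosen bit to the state, and the last executes the encoded action. The two problems have the same strategies, values and number of corrupted episodes. Each layer has at most

$$2(Jw)^D\cdot K\cdot\frac w2=w\big(Jw(\ell+2)\big)^D\le S$$

states, because $J\le2\rho\ell$, $w\le24D\rho$ and $\ell+2\le3\ell$. ∎

#### A.2.3 Proof for Theorem 2

Choose an integer $k\ge1$ with $k/(2k+5)>1/2-\eta$. Apply Lemma 11 with $\rho=D^k$, $\ell=2D^2$ and $T=2^{D^2}$. Its condition on $T$ holds for all large $D$. As $D\to\infty$,

$$S=D^{(2k+5+o(1))D},\qquad\tfrac18(\rho/3)^D=S^{k/(2k+5)-o(1)},\qquad\tfrac18\,3^{-D}=S^{-o(1)}.$$

For large $D$ we also have $H\le D^{k+4}\le(\log_2S)^{k+4}$ and $S^{1/\eta}\le T\le S^{\log_2S}$. This proves the first claim with $p=k+4$.

Suppose (1) held with polynomials of degree at most $q$. Choose $\eta<\min\{\alpha,1\}$ with $\alpha/\eta>q+2$. On the instances above, the first term of (1) is at most $S^{q-\alpha/\eta+o(1)}T=o(S^{-\eta}T)$. The second is at most $S^{1/2-\alpha+o(1)}\bar C=o(S^{1/2-\eta}\bar C)$. This contradicts the first claim. ∎

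For Remark 2, take instead $\rho=2^{D^2}$, $\ell=D^5$ and $T=2^{D^4}$ in Lemma 11. Then $\sqrt S=\rho^{D+1/2}\,2^{O(D\log D)}$, $\rho\le H=S^{o(1)}$, and $T$ is superpolynomial in $S$. For large $D$, this gives $\frac18(\rho/3)^D\ge\sqrt S/\rho\ge\sqrt S/H$.
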